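# Source-Free Neyman–Pearson Transfer under Null Shift: A Checkpoint Is Worth Only the Examples It Could Store

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer in Neyman–Pearson classification is possible when the null distribution shifts, but the known procedure needs the source and target samples together. In practice the source often supplies only a checkpoint, prepared before the target is known. If the null does not shift, one trained model is a sufficient checkpoint. We show that this fails under a null shift of any fixed size. For linear classifiers on $\{0,1\}^d$ and polynomial sample sizes, a checkpoint of $M$ bits is worth $M/d$ raw source examples in the minimax sense, up to a subpolynomial factor. Matching the rate $\sqrt{d/n}$ of joint access takes $\Theta(nd)$ bits, a constant fraction of the data. A differentially private checkpoint is worth $\varepsilon n/\sqrt d$ examples, up to logarithmic factors. The lower bounds allow the target learner unlimited computation and memory, and allow it to output any classifier whatsoever.

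## 1 Introduction

In Neyman–Pearson (NP) classification, one minimizes the error on an alternative distribution $\mu_1$ while keeping the error on a null distribution $\mu_0$ below a level $\alpha$. Class 1 is usually rare, so a *target* site may have many null examples and few positive ones, and must borrow from a *source* site. Kalan, Deng, Neugut and Kpotufe (2025) showed how to do so adaptively when both distributions differ between the sites.

Allowing the null to shift changes the form of the procedure. When only $\mu_1$ shifts, the source can train one classifier and hand it over, and the target decides whether to use it (Kalan and Kpotufe, 2024). The procedure for a shifting null intersects sublevel sets of source and target risks, so it consults the source sample after the target is known. This is a serious requirement in medical diagnosis or malware detection, where the positive records often cannot be shared. Could the source prepare a substitute in advance, such as a family of models along its ROC curve, a learned representation, or a distilled or synthetic data set?

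We show that, in the worst case, no such substitute is substantially better than a random subsample of the same size in bits. This holds even if the alternative does not shift and the two nulls are within any fixed total variation distance $\Delta>0$. With $n$ source positives and enough null data, the two situations compare as follows.

| | Same null | Shifted null |
|---|---|---|
| Checkpoint size for the rate $\sqrt{d/n}$ | $O(d\log d)$ bits | $\Theta(nd)$ bits |
| Error with an $(\varepsilon,\delta)$-private checkpoint | $\tilde O\big(\sqrt{d/n}+d/(\varepsilon n)\big)$ | $\tilde\Theta\big(d^{3/4}/\sqrt{\varepsilon n}\big)$ |

The main difficulty is that the target may output an arbitrary classifier. The usual hard instances for distributed learning are then easy, because the target can label the support of its own data as class 0 and everything else as class 1. The two classes must therefore overlap almost exactly. But then the target's null data carry side information about the source's positive data, which a compression scheme could exploit. We resolve this with a nested subpopulation shift, under which the side information stays noisy at every scale, and with a recursion for Fisher information across the scales.

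## 2 Related Work

NP classification from samples was developed by Cannon et al. (2002), Scott and Nowak (2005), and Rigollet and Tong (2011). Building on Hanneke and Kpotufe (2019), Kalan and Kpotufe (2024) treated transfer with a common null, and Kalan et al. (2025) removed that restriction. The optimization methods of Deng and Kpotufe (2025) and Deng et al. (2026) also use both samples jointly. Hanneke and Kpotufe (2024) show that particular fine-tuning procedures are suboptimal. Our bounds cover every procedure without access to the source data, the setting known as hypothesis transfer or source-free adaptation (Kuzborskij and Orabona, 2013; Liang et al., 2020).

The closest lower bounds come from streaming and distributed learning. Dagan, Kur and Shamir (2019) prove that finding an approximate linear separator of a data set takes $\Omega(d^2)$ bits of one-way communication. That result, and those of Daumé et al. (2012) and Andoni et al. (2020), require a linear output. Chen, Papadimitriou and Peng (2022) treat improper continual learners for a specially constructed class. They observe that a two-party argument fails in their realizable model, and they charge the learner for storing its output. We place no restriction on the output, use ordinary halfspaces, and obtain the dependence $d^2/\epsilon^2$ on the error $\epsilon$. Subsampling is known to be optimal for *estimating* certain families of frequencies (Liberty et al., 2016). Here the target only has to find one good test. Memorization has been proved necessary in other learning problems by Brown et al. (2021) and Attias et al. (2024).

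Several of our tools are borrowed. Bounding Fisher information by message length follows Barnes, Han and Özgür (2020). Passing from Fisher information to mutual information follows Efroimovich (1979), and the decoupling step follows Xu and Raginsky (2017). The privacy calculation is a fingerprinting argument in the style of Bun, Ullman and Vadhan (2014) and Cai, Wang and Zhang (2021). Our contributions are the nested construction, its Fisher information recursion, and the resulting rates.

## 3 Setup

Let $\mathcal X=\{0,1\}^d$. For a loss $\varphi$ and a function $h:\mathcal X\to\mathbb R$, the Type-I and Type-II errors in domain $D\in\{S,T\}$ are
$$R_{0,D}(h)=\mathbb E_{\mu_{0,D}}\varphi(h(X)),\qquad R_{1,D}(h)=\mathbb E_{\mu_{1,D}}\varphi(-h(X)).$$
The benchmark class $\mathcal H$ consists of linear functions $x\mapsto\langle\theta,x\rangle$. We consider two settings.

- **Indicator loss** (the default): $\varphi(z)=\mathbb 1\{z\ge0\}$, with $\theta\in\mathbb Z^d$ and $\|\theta\|_\infty\le d$. One model takes $O(d\log d)$ bits.
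- **Hinge loss**: $\varphi(z)=[1+z]_+$, with $\|\theta\|_2\le4$. This satisfies the complexity and convexity assumptions of Kalan et al. (2025, Theorem 1).

Enlarging $\mathcal H$, for instance to all halfspaces, preserves our lower bounds.

**Definition 1 (Target error).** Let $h^*_{T,\alpha}$ minimize $R_{1,T}$ over $\{h\in\mathcal H:R_{0,T}(h)\le\alpha\}$. For any $h:\mathcal X\to\mathbb R$, set
$$\mathcal E(h)=[R_{0,T}(h)-\alpha]_++[R_{1,T}(h)-R_{1,T}(h^*_{T,\alpha})]_+ .$$

**Definition 2 (Null shift).** $\mathcal P(\Delta)$ is the set of instances with a feasible target problem, $\mu_{1,S}=\mu_{1,T}$, and $\mathrm{TV}(\mu_{0,S},\mu_{0,T})\le\Delta$.

Lower bounds for $\mathcal P(\Delta)$ apply to any larger model in which both distributions may shift. We observe $n_{i,D}$ independent samples from each $\mu_{i,D}$. Throughout, $0<\alpha\le1/2$, $0<\Delta\le\alpha/2$ and $\kappa\ge1$. The positive constants $c,C,d_0$ depend only on $\kappa$, and $d\ge d_0$.

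## 4 Source-Free Transfer Learning Procedures

**Definition 3 (Source-free learner).** A source-free learner has two stages. The first maps the two source samples to a *checkpoint* $\Pi_S$. The second maps $\Pi_S$ and the two target samples to an arbitrary function $\hat h:\mathcal X\to\mathbb R$. Both stages may use private and shared randomness.

The *minimax error* of a family of learners is the infimum of the $\epsilon$ for which some member has $\Pr(\mathcal E(\hat h)\le\epsilon)\ge2/3$ on every instance in $\mathcal P(\Delta)$.

The upper bounds come from standard procedures. Suppose that $\hat R_0,\hat R_1$ are within $\epsilon$ of $R_{0,T},R_{1,T}$ uniformly on $\mathcal H$. Then
$$\hat h\in\arg\min\{\hat R_1(h):h\in\mathcal H,\ \hat R_0(h)\le\alpha+\epsilon\}\tag{1}$$
satisfies $\mathcal E(\hat h)\le4\epsilon$, because $h^*_{T,\alpha}$ is feasible in (1). In both settings, $k$ samples estimate a risk uniformly within $C\sqrt{d/k}$ with probability $0.99$, by the usual VC and Rademacher bounds. We always compute $\hat R_0$ from the target nulls.

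**Replay.** Store $\min\{n_{1,S},\lfloor M/d\rfloor\}$ source positives in $M$ bits. Pool them with the target positives to form $\hat R_1$, and solve (1).

**Private release.** Release the empirical source Type-II error of every $h\in\mathcal H$ by private multiplicative weights, and solve (1). We use the following guarantee (Hardt and Rothblum, 2010; Dwork and Roth, 2014, Chapters 4–5). For $n$ records and a family $\mathcal Q$ of counting queries, the mechanism is $(\varepsilon,\delta)$-differentially private, and with probability $0.99$ its largest error is
$$O\left(\Big(\frac{\sqrt{\log|\mathcal X|\,\log(1/\delta)}\;\log(n|\mathcal Q|\log|\mathcal X|)}{\varepsilon n}\Big)^{1/2}\right).\tag{2}$$

## 5 Main Results

### 5.1 The Minimax Error for a Checkpoint of Given Size

Let $\mathfrak R_M$ be the minimax error of source-free learners with $\Pi_S\in\{0,1\}^M$.

**Theorem 1.** *Let*
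$$n=\min\{n_{0,T},\ n_{1,S}+n_{1,T}\},\qquad N=\min\{n,\ n_{1,T}+M/d\},$$
*and suppose that $d\le N\le n\le d^\kappa$. Then*
$$c\,\Delta\;4^{-\sqrt{\log_2(n/N)}}\sqrt{\frac dN}\;\le\;\mathfrak R_M\;\le\;C\sqrt{\frac dN}.$$
*For the hinge loss, the same holds with the lower bound divided by $\log d$.*

There is no restriction on $n_{0,S}$, or on the larger of the two quantities that define $n$. The factor $4^{\sqrt{\log_2(n/N)}}$ is $(n/N)^{o(1)}$. Hence the size needed to match joint access is determined up to constants.

**Corollary 1.** *For every $C_0$ there is $c_0=c_0(C_0,\kappa,\Delta)>0$ with the following property. If $n\le d^\kappa$ and $d+n_{1,T}\le c_0n$, then $\mathfrak R_M\le C_0\sqrt{d/n}$ requires $M\ge c_0nd$. For the hinge loss, the same holds with $c_0/\log^3d$ in place of $c_0$. In both settings, $M=nd$ gives $\mathfrak R_M\le C\sqrt{d/n}$.*

**Remark 1 (The null shift is responsible).** Suppose that the nulls coincide and $n_{0,S}\ge n_{1,S}$. The source can then solve (1) itself, and one model gives error $C\sqrt{d/n_{1,S}}$. For contrast, fix $\Delta>0$ and take $n_{0,T}=n_{1,S}=d^3$ and $n_{1,T}=0$. Joint access gives error $O(1/d)$. A checkpoint of $d^2$ bits, enough for about $d/\log d$ models, gives error at least $d^{-o(1)}$.

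**Remark 2 (The guarantee under both shifts).** On our hinge-loss instances, Theorem 1 of Kalan et al. (2025) has no bias term and gives error $O(\sqrt{d/n})$ when $n_{0,T}=n_{1,S}=n\ge n_{1,T}$ and $n\ge Cd/\alpha^2$ (Appendix D). So when target positives are scarce, any source-free procedure with their guarantee needs $\Omega(nd/\log^3d)$ bits. Their use of the source sample cannot be replaced by fine-tuning a small checkpoint.

**Remark 3 (Idea of the proof).** The population is divided into strata, each with its own baseline. A key, unknown to the source, selects the strata that occur in the target null. On those strata, null and alternative differ by a small translation $v$. To find $v$, the target must subtract the average baseline of exactly those strata.

One layer of $N$ strata does not suffice when $N\ll n$. The source could describe a few strata accurately, and the target could compare each with $n/N$ of its own points. We therefore split each stratum again, with a new key and new baselines, and repeat. The target then sees no coarse stratum in full. Each layer costs a factor 2 in probability mass, while the branching factor is paid only once. Balancing the two gives $\sqrt{\log_2(n/N)}$ layers.

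### 5.2 Memorization and Privacy

The next two results allow checkpoints of any size, including real-valued ones. Information is measured in nats.

**Theorem 2.** *Consider source-free learners for which, on every instance, the mutual information between the source positives and $\Pi_S$, given the shared randomness, is at most $M$. Let*
$$N=d+n_{1,T}+\sqrt{n_{1,S}M/d}.$$
*If $N\le d^\kappa$, their minimax error is at least $c\,\Delta\sqrt{d/N}$, even if the second stage knows $\mu_{0,T}$.*

Thus, when $d+n_{1,T}\ll n_{1,S}\le d^\kappa$, the rate $\sqrt{d/n_{1,S}}$ requires $\Omega(n_{1,S}d)$ nats. The distributions are held fixed here, so this is information about the individual records.

Let $\mathfrak R_{\varepsilon,\delta}$ be the minimax error when $\Pi_S$ is $(\varepsilon,\delta)$-differentially private with respect to replacing one source positive, for each value of the shared randomness.

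**Theorem 3.** *Let $0<\varepsilon\le1$, $n_{1,S}\ge2$, $0<\delta\le n_{1,S}^{-3}$ and $n_{1,S}+n_{1,T}\le d^\kappa$. Put*
$$N=n_{1,T}+\varepsilon\, n_{1,S}/\sqrt d,$$
*and suppose that $d\le N\le n_{0,T}$. Then*
$$c\,\Delta\sqrt{\frac dN}\;\le\;\mathfrak R_{\varepsilon,\delta}\;\le\;C\sqrt{\frac{d\,\log d\,\sqrt{\log(1/\delta)}}{N}} .$$

**Remark 4.** With a common null, the exponential mechanism applied to (1) adds only $O(d\log d/(\varepsilon n_{1,S}))$ to the error. Under null shift, privacy multiplies the required source sample size by $\sqrt d/\varepsilon$. In the minimax sense, helping an unknown target find one classifier is as hard as privately releasing the risks of all classifiers.

**Remark 5 (Limitations).** We do not know whether the subpolynomial factor in Theorem 1 can be removed, and we do not claim optimal dependence on $\Delta$. Smooth surrogate losses and superpolynomial $n$ are not covered.

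## Appendix A. The Hard Instances

We use three standard Gaussian facts (Boucheron et al., 2013, Chapters 3–5). Let $v\sim\mathcal N(0,\tau^2I)$.

**(G1)** If an observation $\mathsf V$ has a smooth positive likelihood $p(\mathsf V\mid v)$, then
$$I(v;\mathsf V)\le\tfrac{\tau^2}2\,\mathbb E\|\nabla_v\log p(\mathsf V\mid v)\|^2.$$
This is the log-Sobolev inequality applied to the posterior.

**(G2)** A 1-Lipschitz function of $v$ has variance at most $\tau^2$. If $\Phi(\mathsf V,\cdot)$ is 1-Lipschitz and $v'$ is an independent copy of $v$, then
$$\mathbb E\Phi(\mathsf V,v)\le\mathbb E\Phi(\mathsf V,v')+\tau\sqrt{2I(v;\mathsf V)}.$$
The second claim combines Gaussian concentration with the Donsker–Varadhan inequality.

**(G3)** If, given $\mathcal G$, the vector $\Gamma$ is centered Gaussian with covariance at most $\beta I$, then for any $\Pi$,
$$\mathbb E\|\mathbb E[\Gamma\mid\mathcal G,\Pi]\|^2\le2\beta\,I(\Gamma;\Pi\mid\mathcal G).$$
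This is the Donsker–Varadhan inequality with linear test functions.

### A.1 Construction

The construction has three parameters: $N\in[d,d^\kappa]$, an integer $0\le t\le1+\sqrt{\kappa\log_2d}$, and $\Lambda\in[1,\sqrt d]$. Asymptotic statements refer to $d\to\infty$ and are uniform in these parameters. Set
$$a=\lceil3\kappa\rceil,\qquad L=a+t,\qquad\rho=2^{-L},\qquad r_j=\begin{cases}\lceil N^{1/a}\rceil,&j\le a,\\2^t,&a<j\le L.\end{cases}$$
Let $V_j=[r_1]\times\dots\times[r_j]$, with $V_0$ a single point. We call $V_L$ the set of *leaves* and write $K=|V_L|$. Then
$$N\le|V_a|\le2^aN,\qquad K=2^{t^2}|V_a|.$$

Let $b$ be the largest odd integer at most $d/4$. Put $(\nu,\eta)=(1,1)$ for the indicator loss, and $(\nu,\eta)=\big(2,\,1/(1+4\sqrt{\kappa\ln d})\big)$ for the hinge loss. Define
$$\sigma^2=\frac1{t+1},\qquad\tau=\frac{\eta}{640\sqrt{\Lambda N}},\qquad\lambda=\tau\sqrt b\le1,\qquad\gamma=\frac{\eta\lambda}{20}.$$

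**Prior.** Draw the following independently:

- arrays $g_j\in\mathbb R^{V_j\times b}$, for $a\le j\le L$, with i.i.d. $\mathcal N(0,\sigma^2)$ entries;
- uniform keys $w_j\in\{\pm1\}^{r_j}$, for $1\le j\le L$;
- a translation $v\sim\mathcal N(0,\tau^2I_b)$.

A *stratum* is a pair $u=(i,s)\in V_L\times\{\pm1\}^L$. Its baseline is
$$z(u)=\sum_{j=a}^Ls_1\cdots s_j\;g_j(i_1,\dots,i_j)\in\mathbb R^b.$$
The stratum is *active* if $s_j=w_j(i_j)$ for all $j$. Exactly a fraction $\rho$ of the strata are active.

**Encoding.** Let $x^-=e_1$ and $x^+=e_2+e_3$. A stratum $u$ and a vector $y\in\mathbb R^b$ are encoded as a point $x(u,y)\in\{0,1\}^d$ as follows.

- Its first three coordinates are $(0,1,0)$.
- Each of the $\ell=2\sum_jr_j$ possible triples $(j,i_j,s_j)$ has a block of $\ell$ coordinates. The block is all ones if the triple occurs in $u$, and all zeros otherwise.
- Each $k\le b$ has the two coordinates $\mathbb 1\{y_k>0\}$ and $\mathbb 1\{y_k\le0\}$.

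The remaining coordinates are zero. Since $\ell=O(d^{1/3})$, we have $3+\ell^2+2b\le d$ for large $d$.

**Distributions.** Let $\xi\sim\mathcal N(0,I_b)$.

- $Q_1$ is the law of $x(u,z(u)+\sqrt2\,\xi)$ for a uniform stratum $u$.
- $Q_1^w$ is the same law for a uniform active stratum. Thus $Q_1\ge\rho\,Q_1^w$.
- $Q_0$ is the law of $x(u,z(u)-v+\sqrt2\,\xi)$ for a uniform active stratum.

Put $p=\alpha/\nu-\Delta(\frac12-\gamma)\in[0,\alpha/\nu]$ and $Z=\Delta+\rho p\le1$. The instance is
$$\mu_{0,T}=\Delta Q_0+p\,\delta_{x^+}+(1-\Delta-p)\,\delta_{x^-},\qquad\mu_{0,S}=p\,\delta_{x^+}+(1-p)\,\delta_{x^-},$$
$$\mu_{1,S}=\mu_{1,T}=(\Delta Q_1+\rho p\,\delta_{x^+})/Z .$$
The function $-x_1-x_2$ has Type-I error zero, so the instance lies in $\mathcal P(\Delta)$. Only $\mu_{0,T}$ depends on $(w,v)$.

### A.2 Small error requires an advantage on the active strata

**Lemma 1.** *With prior probability at least $7/8$, some $h^\circ\in\mathcal H$ satisfies*
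$$R_{0,T}(h^\circ)\le\alpha,\qquad\frac Z\rho R_{1,T}(h^\circ)\le\nu\Delta\,\frac{1+\gamma}2 .$$

*Proof.* For $x=x(u,y)$, define
$$\mathrm{mis}(x)=\#\{j:s_j\ne w_j(i_j)\},\qquad U(x)=b^{-1/2}\sum_{k\le b}\mathrm{sign}(v_k)\,\mathrm{sign}(y_k).$$
Both are linear functions of $x$ that vanish at $x^\pm$. Take
$$h^\circ=x_3-x_1+d\cdot\mathrm{mis}+\sqrt b\,U\quad\text{(indicator)},\qquad h^\circ=x_3-x_1+2\,\mathrm{mis}+\eta U\quad\text{(hinge)}.$$
The first has integer weights bounded by $d$, using one coordinate per block. The second has squared norm at most 6, when the weight is spread evenly over each block. So $h^\circ\in\mathcal H$.

Let $\chi$ be the sign function for the indicator loss and the identity for the hinge loss. Put $\Xi_0=\mathbb E_{Q_0}\chi(U)$ and $\Xi_1=\mathbb E_{Q_1^w}\chi(U)$.

*Means.* Each baseline has law $\mathcal N(0,I_b)$ under the prior. Hence $\mathbb E[\Xi_1\mid v,w]=0$ and
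$$\mathbb E[\Xi_0\mid v,w]=\mathbb E_\xi\,\chi\Big(b^{-1/2}\sum_k\mathrm{sign}\big(\sqrt3\,\xi_k-|v_k|\big)\Big).\tag{3}$$
After averaging over $v$, these signs are i.i.d. Each equals $+1$ with probability $\frac12-\beta$, where
$$\beta=\pi^{-1}\arctan(\tau/\sqrt3)\in[\tau/6,\tau/5].$$
For the identity, this gives $\mathbb E\Xi_0\le-\lambda/3$. For the sign function, note that on $[\frac12-\beta,\frac12]$,
$$\frac{\mathrm d}{\mathrm dq}\Pr\big(\mathrm{Bin}(b,q)>b/2\big)=b\binom{b-1}{(b-1)/2}\big(q(1-q)\big)^{(b-1)/2}\ge\sqrt{b/2}\,(1-2b\beta^2)\ge0.6\sqrt b .$$
In both cases, $\mathbb E\Xi_0\le-\lambda/5$.

*Variances.* Given $(v,w)$, each of $\Xi_0,\Xi_1$ is an average of $|V_a|\ge N$ independent terms, one for each element of $V_a$. Each term has variance at most $\mathrm{Var}(\chi(U)\mid v,w)\le1$. The function (3) is 1-Lipschitz in $v$, because the gradient of a Gaussian average with noise level at least 1 is bounded by the standard deviation of the integrand. By (G2),
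$$\mathrm{Var}\,\Xi_0,\ \mathrm{Var}\,\Xi_1\le1/N+\tau^2\le2/N.$$
Since $N\lambda^2=\eta^2b/(640^2\Lambda)\to\infty$, Chebyshev's inequality gives, with probability $1-o(1)$,
$$\Xi_0\le-0.18\lambda,\qquad\Xi_1\ge-0.02\lambda.\tag{4}$$

*Indicator loss.* We have
$$R_{0,T}(h^\circ)=p+\Delta\,\frac{1+\Xi_0}2,\qquad\frac Z\rho R_{1,T}(h^\circ)=\Delta\,\frac{1-\Xi_1}2.$$
The claim follows from (4).

*Hinge loss.* Let $\omega=(\mathbb E_{Q_0}+\mathbb E_{Q_1})\,[\eta|U|-1]_+$. Then
$$R_{0,T}(h^\circ)\le2p+\Delta(1+\eta\Xi_0+\omega),\qquad\frac Z\rho R_{1,T}(h^\circ)\le\Delta(1-\eta\Xi_1+\omega/\rho).$$
Under either law, averaged over the prior, $U$ is a normalized sum of i.i.d. signs with $|\mathbb EU|\le1$. Hoeffding's inequality gives $\mathbb E\omega\le4\sqrt b\,d^{-8\kappa}$. Also $\rho\eta\lambda\ge d^{-\kappa}$ for large $d$. So $\omega\le0.03\,\rho\eta\lambda$ with probability $1-o(1)$, and (4) again gives the claim. ∎

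To an arbitrary $h$ we attach a test $\psi:\mathcal X\to[0,1]$. For the indicator loss, $\psi=\mathbb 1\{h\ge0\}$. For the hinge loss, $\psi$ is $(1+h)/2$ clipped to $[0,1]$. Define
$$\mathrm{adv}(h)=\mathbb E_{Q_1^w}\psi-\mathbb E_{Q_0}\psi.$$

**Lemma 2.** *On the event of Lemma 1, every $h$ with $\mathrm{adv}(h)\le\gamma/4$ has $\mathcal E(h)\ge\rho\Delta\gamma/4$.*

*Proof.* We have $\varphi(h)\ge\nu\psi$ and $\varphi(-h)\ge\nu(1-\psi)$. Since $Q_1\ge\rho Q_1^w$,
$$R_{0,T}(h)+\frac Z\rho R_{1,T}(h)\ge\nu\big(p+\Delta-\Delta\,\mathrm{adv}(h)\big).$$
Lemma 1 and the definition of $p$ give
$$\alpha+\frac Z\rho R_{1,T}(h^*_{T,\alpha})\le\nu\big(p+\Delta-\Delta\gamma/2\big).$$
The left sides differ by at most $\mathcal E(h)/\rho$, and the right sides by at least $\Delta\gamma/4$. ∎

### A.3 An advantage requires Fisher information

Let $\Pi$ consist of the checkpoint $\Pi_S$ together with the target positives. It is independent of $(w,v)$.

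Define linear maps $A_j:\mathbb R^{V_{j-1}\times b}\to\mathbb R^{V_j\times b}$ by
$$(A_jy)(i_1,\dots,i_j)=w_j(i_j)\,y(i_1,\dots,i_{j-1}).$$
They satisfy
$$A_j^\top A_j=r_jI,\qquad\mathbb E\,A_jA_j^\top=I.\tag{5}$$
Put $W_j=A_L\cdots A_{j+1}$, with $W_L=I$, and set
$$Y_j=\sum_{l=j}^LW_lg_l,\qquad Y=Y_a-W_0v.$$
For an active stratum $u=(i,s)$ we have $z(u)-v=s_1\cdots s_L\,Y(i)$.

We strengthen the second stage in one of two ways. Below, the $\xi_k$ are independent $\mathcal N(0,I_b)$ vectors.

**Case I (limited null data).** Draw uniform leaves $I_k$ for $0\le k\le n_{0,T}$, and let $O=(Y(I_k)+\xi_k)_k$. From $(I_k)_k$, $w$ and $O$, one can simulate the target null sample. To do so, use the indices $k\ge1$, restore the signs, add fresh $\mathcal N(0,I_b)$ noise, encode, and mix with the atoms. Let $\mathcal D$ consist of the $I_k$ and the shared randomness.

**Case II (limited positive data).** Let $O=Y$, so that $(w,O)$ determines $\mu_{0,T}$. For $1\le k\le n_{1,S}+n_{1,T}$, draw a uniform stratum $u_k=(I_k,s^k)$. Generate the $k$-th positive example, in the same manner, from
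$$X_k=s^k_1\cdots s^k_L\,z(u_k)+\xi_k.$$
Here $g_L(I_k)$ enters $X_k$ with coefficient $+1$. Let $\mathcal D$ consist of the $u_k$ and the shared randomness.

In both cases, $\hat h$ is a randomized function of the *view* $\mathsf V=(\mathcal D,w,O,\Pi)$. Define
$$\mathcal J=\mathbb E\|\nabla_v\log p(\mathsf V\mid v)\|^2.$$
Given $(\mathcal D,w)$, the view is a randomized function of a nondegenerate Gaussian location family in $v$. Its likelihood is therefore smooth and positive.

**Lemma 3.** *If $\mathcal J\le\Lambda Nb$, then on some instance in $\mathcal P(\Delta)$, with probability at least $1/2$,*
$$\mathcal E(\hat h)\ge c\,\Delta\,\eta^2\,2^{-t}\sqrt{\frac d{\Lambda N}} .$$

*Proof.* From the view we can form a uniform active stratum $u$ and a vector $y=z(u)-v+\xi$, with $\xi\sim\mathcal N(0,I_b)$, such that $(u,y)$ is independent of $\hat h$ given $(g,w,v)$. In Case I, use the spare index $k=0$. In Case II, use fresh randomness.

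Let $\psi$ be the test attached to $\hat h$. With $\xi'\sim\mathcal N(0,I_b)$, put
$$F(e)=\mathbb E_{\xi'}\,\psi\big(x(u,y+e+\xi')\big).$$
This function is 1-Lipschitz in $e\in\mathbb R^b$. It is determined by the view and independent randomness, and
$$\mathrm{adv}(\hat h)=\mathbb E\big[F(v)-F(0)\,\big|\,\hat h,g,w,v\big].$$

For an independent copy $v'$ of $v$, (G2) and Pinsker's inequality give
$$\mathbb E|F(v')-F(0)|\le\tau+\mathrm{TV}\big(\mathcal N(0,(1+\tau^2)I_b),\,\mathcal N(0,I_b)\big)\le\tau+\tau^2\sqrt b\le2\tau .$$
Applying (G2) to $|F(\cdot)-F(0)|$, and then (G1), we get for large $d$
$$\mathbb E|\mathrm{adv}(\hat h)|\le2\tau+\tau^2\sqrt{\mathcal J}\le\frac{2\lambda}{\sqrt b}+\frac{\eta\lambda}{640}\le\frac\gamma{16}.$$

So $\mathrm{adv}(\hat h)\le\gamma/4$ with probability at least $3/4$. By Lemmas 1 and 2, $\mathcal E(\hat h)\ge\rho\Delta\gamma/4$ with probability at least $5/8$ over the prior, the data and the learner. The same bound then holds for some fixed instance. Substituting $\rho$ and $\gamma$ gives the claim. ∎

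## Appendix B. Proof of Theorem 1

We first bound $\mathcal J$. Let $m_i=\#\{k:I_k=i\}$, and define $\zeta\in\mathbb R^{V_L\times b}$ by $\zeta(i)=\sum_{k:I_k=i}\xi_k$. For $a\le j\le L$, consider the increasing $\sigma$-fields
$$\mathcal G_j=\sigma(\mathcal D,w,v,O,g_a,\dots,g_{j-1}),\qquad\mathcal F_j=\mathcal G_j\vee\sigma(\Pi).$$
In particular, $\mathcal F_a=\sigma(\mathsf V,v)$. Write $\|X\|_{L^2}^2=\mathbb E\|X\|^2$, and put
$$\mathcal J_{\rm leaf}=\big\|\mathbb E[\zeta\mid\mathcal F_L]-\mathbb E[\zeta\mid\mathcal G_L]\big\|_{L^2}^2 .$$

**Lemma 4 (Fisher information across scales).** *In both cases,*
$$\mathcal J\le(t+1)|V_a|\,b+\Big(\sqrt{\mathcal J_{\rm leaf}}+t\sqrt{2^{t+1}(t+1)H(\Pi)}\Big)^2,$$
*where $H$ denotes entropy. The term containing $H(\Pi)$ is absent when $t=0$.*

*Proof.* **Step 1: the score.** Define $\mathsf S=\zeta$ in Case I, and $\mathsf S=\sigma^{-2}g_L-\zeta$ in Case II. Fix $(\mathcal D,w)$.

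In Case I, the score of $(g,O)$ with respect to $v$ is $-W_0^\top\zeta$.

In Case II, take the variables $(g_a,\dots,g_{L-1},Y,(X_k)_k)$, and substitute
$$g_L=Y+W_0v-\sum_{a\le j<L}W_jg_j$$
into their density. The score is $W_0^\top(-\sigma^{-2}g_L+\zeta)$.

In either case the score is $-W_0^\top\mathsf S$, and the view arises from these variables through a channel that does not depend on $v$. The score of the view is the conditional expectation of this score, so
$$\mathcal J=\big\|\mathbb E[W_0^\top\mathsf S\mid\mathcal F_a]\big\|_{L^2}^2.\tag{6}$$
For $a\le j\le L$, define
$$\mathsf S_j=\mathbb E[W_j^\top\mathsf S\mid\mathcal F_j],\qquad\mathsf S_j^0=\mathbb E[W_j^\top\mathsf S\mid\mathcal G_j],\qquad\mathsf D_j=\mathsf S_j-\mathsf S_j^0 .$$
Then $\|\mathsf D_L\|_{L^2}^2=\mathcal J_{\rm leaf}$. In Case II this uses that $g_L$ is $\mathcal G_L$-measurable.

**Step 2: independence from the earlier keys.** Define $O_j$ as $O$, with $Y_j$ in place of $Y$. The difference $Y-Y_j$ is a function of $(w,v,g_a,\dots,g_{j-1})$. So $O$ may be replaced by $O_j$ in the definition of $\mathcal G_j$. The tuple
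$$(\mathcal D,\ w_{j+1},\dots,w_L,\ g_a,\dots,g_{j-1},\ O_j,\ \Pi,\ W_j^\top\mathsf S)$$
is independent of $(w_1,\dots,w_j,v)$. Hence $\mathsf S_j$ and $\mathsf D_j$ are independent of $w_1,\dots,w_j$.

By (5) and (6), and since $\mathsf S_a^0$ and $\mathsf D_a$ are orthogonal,
$$\mathcal J=\|A_1^\top\cdots A_a^\top\mathsf S_a\|_{L^2}^2=\|\mathsf S_a\|_{L^2}^2=\|\mathsf S_a^0\|_{L^2}^2+\|\mathsf D_a\|_{L^2}^2.\tag{7}$$
In the same way,
$$\|A_j^\top\mathsf D_j\|_{L^2}=\|\mathsf D_j\|_{L^2}.\tag{8}$$

**Step 3: the part that does not use $\Pi$.** Given $(\mathcal D,w)$, the variables $g,v,O,\mathsf S$ are jointly Gaussian and centered. Let $P$ be the map $y\mapsto(y(I_k))_k$ in Case I, and the identity in Case II. In both cases,
$$\mathrm{Cov}(W_j^\top\mathsf S,\,O_j)=W_j^\top P^\top=\mathrm{Cov}(\sigma^{-2}g_j,\,O_j).$$
Moreover, $\mathsf S$ and $g_j$ are uncorrelated with $v,g_a,\dots,g_{j-1}$. It follows that
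$$\mathsf S_j^0=\sigma^{-2}\,\mathbb E[g_j\mid\mathcal G_j],\qquad\mathrm{Cov}(\mathsf S_j^0\mid\mathcal D,w)\preceq\sigma^{-2}I=(t+1)I.\tag{9}$$
In particular, $\|\mathsf S_a^0\|_{L^2}^2\le(t+1)|V_a|b$.

**Step 4: the recursion.** Let $a\le j<L$. Since $W_j=W_{j+1}A_{j+1}$, the tower property gives
$$\mathsf S_j=\mathbb E[A_{j+1}^\top\mathsf S_{j+1}\mid\mathcal F_j],\qquad\mathsf S^0_j=\mathbb E[A_{j+1}^\top\mathsf S^0_{j+1}\mid\mathcal G_j].$$
With $\Gamma_j=A_{j+1}^\top\mathsf S_{j+1}^0-\mathsf S_j^0$, we obtain
$$\mathsf D_j=\mathbb E[A_{j+1}^\top\mathsf D_{j+1}\mid\mathcal F_j]+\mathbb E[\Gamma_j\mid\mathcal F_j].$$
The vector $\Gamma_j$ is a Gaussian regression residual. Given $\mathcal G_j$, it is centered Gaussian, and by (5) and (9) its covariance is at most
$$r_{j+1}(t+1)I=2^t(t+1)I.$$
Apply (8) to the first term and (G3) to the second:
$$\|\mathsf D_j\|_{L^2}\le\|\mathsf D_{j+1}\|_{L^2}+\sqrt{2^{t+1}(t+1)H(\Pi)} .$$
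Summing over the $t$ values of $j$ and substituting in (7) proves the lemma. ∎

**Proof of Theorem 1.** Replay has at least $N-1$ positives and at least $N$ nulls, which gives the upper bound.

For the lower bound, take $t=\lceil\sqrt{\log_2(n/N)}\rceil$, so that $K\ge n$. Use Case I if $n=n_{0,T}$, and Case II otherwise. There are at most $n+1$ indices $k$. If $t\ge1$, then $N=n_{1,T}+M/d$. Since each target positive is a $d$-bit string, in that case $H(\Pi)\le Nd$.

Call a leaf *light* if $m_i\le t^2$. Given $\mathcal G_L$, the restriction of $\zeta-\mathbb E[\zeta\mid\mathcal G_L]$ to the light leaves is centered Gaussian with covariance at most $t^2I$. By (G3), the light leaves contribute at most $2t^2Nd$ to $\mathcal J_{\rm leaf}$. For $t=0$ they are empty and contribute nothing.

The other leaves contribute at most
$$b\,\mathbb E\sum_im_i\mathbb 1\{m_i>t^2\}\le b\,(n+1)\Pr\big(\mathrm{Bin}(n,1/K)\ge t^2\big)\le\frac{b\,(n+1)}{(t^2)!}\le4Nb .$$
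The last step uses $m!\ge2^{m-1}$ and $2^{t^2}\ge n/N$.

Since $d\le5b$, Lemma 4 gives $\mathcal J\le\Lambda Nb$ with $\Lambda=C(t+1)^32^t$. This bound holds for every value of $\tau$ and $p$, and $\Lambda\le\sqrt d$ for large $d$. We may therefore run the construction with this $\Lambda$. Lemma 3 yields
$$\mathfrak R_M\ge c\,\Delta\,\eta^2\,2^{-3t/2}(t+1)^{-3/2}\sqrt{d/N}\ge c'\Delta\,\eta^2\,4^{-t}\sqrt{d/N}.$$
Finally, $t\le1+\sqrt{\log_2(n/N)}$. The factor $\eta^2$ equals 1 for the indicator loss and is at least $c/\log d$ for the hinge loss. ∎

**Proof of Corollary 1.** For $x\ge1$ we have $\sqrt x\,4^{-\sqrt{\log_2x}}\ge c\,x^{1/3}$. Take $c_0\le1/2$ and apply Theorem 1 with $M=\lfloor c_0nd\rfloor$. Then $d\le N\le2c_0n$, so
$$\mathfrak R_M\ge c\,\Delta\,(2c_0)^{-1/3}\sqrt{d/n}.$$
This exceeds $C_0\sqrt{d/n}$ for small $c_0$, and $\mathfrak R_M$ is nonincreasing in $M$. For the hinge loss, replacing $c_0$ by $c_0/\log^3d$ offsets the factor $\log d$. The last assertion follows from Replay. ∎

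## Appendix C. Proofs of Theorems 2 and 3

For both lower bounds, use Case II with $t=0$ and the value of $N$ in the theorem. Then $N\le K\le2^aN$, and the second stage knows $\mu_{0,T}$.

In this appendix write $n=n_{1,S}$, and let $m_i$ count source indices only. Split $\zeta=\zeta^S+\zeta^T$ according to source and target indices, and put
$$G=\mathbb E[\zeta^S\mid\mathcal D,g_L,\Pi_S].$$
Given $(\mathcal D,g_L)$, the pair $(\zeta^S,\Pi_S)$ is independent of $w$, $v$ and the target positives. Hence $\mathbb E[\zeta^S\mid\mathcal F_L]=G$. Also $\mathbb E[\zeta\mid\mathcal G_L]=0$ and $\mathbb E\|\zeta^T\|^2=n_{1,T}b$. Lemma 4 gives
$$\mathcal J\le Kb+2n_{1,T}b+2\,\mathbb E\|G\|^2 .$$
By Lemma 3 with a constant $\Lambda$, it suffices to prove
$$\mathbb E\|G\|^2\le CNd.\tag{10}$$

**Proof of Theorem 2.** The source positives occupy $nd$ bits, so their mutual information with the checkpoint is at most $M'=\min\{M,nd\}$. Given $g_L$ and the shared randomness, $\Pi_S$ depends on $(\mathcal D,\zeta^S)$ only through the source positives. Therefore
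$$I(\zeta^S;\Pi_S\mid\mathcal D,g_L)\le M'.$$

Split the leaves at $m=1+6n/K$. By (G3), those with $m_i\le m$ contribute at most $2mM'$ to $\mathbb E\|G\|^2$. By the Chernoff bound, the others contribute at most
$$b\,n\Pr\big(\mathrm{Bin}(n,1/K)\ge6n/K\big)\le b\,n\,2^{-6n/K}\le bK.$$
Since $K\ge N\ge\sqrt{nM/d}$, we have $nM'/K\le Nd$ and $M'\le\sqrt{Mnd}\le Nd$. This proves (10). ∎

**Proof of Theorem 3.** *Upper bound.* If $n_{1,T}\ge N/2$, ignore the source. Otherwise $\varepsilon n/\sqrt d\ge N/2$, and we use Private release. Here $\log|\mathcal X|\le d$ and $\log|\mathcal Q|\le d\log(2d+1)$, so (2) gives the stated bound. The sampling errors are $O(\sqrt{d/N})$.

*Lower bound.* We have
$$\mathbb E\|G\|^2=\mathbb E\langle\zeta^S,G\rangle=\sum_{k\le n}\mathbb E\,T_k,\qquad T_k=\langle\xi_k,G(I_k)\rangle .$$
Fix $k$. Recompute the checkpoint with $\xi_k$ replaced by an independent copy, which changes at most one record. Let $G'$ be the resulting value of $G$, and put $T_k'=\langle\xi_k,G'(I_k)\rangle$.

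Since $\xi_k$ is independent of $G'(I_k)$, the variable $T'_k$ is symmetric and $\mathbb E|T_k'|\le\mathbb E\|G(I_k)\|$. By the Cauchy–Schwarz and Jensen inequalities, $T_k$ and $T_k'$ have second moments at most
$$\big(\mathbb E\|\xi_k\|^4\;\mathbb E\|\zeta^S(I_k)\|^4\big)^{1/2}\le3nb^2.$$

The laws of $T_k$ and $T_k'$ are $(\varepsilon,\delta)$-indistinguishable. Integrating tail probabilities up to a level $B$ gives
$$\mathbb E[T_k]_+\le e^\varepsilon\,\mathbb E[T_k']_++\delta B+\frac{3nb^2}{4B}.$$
For the best $B$, the last two terms sum to $b\sqrt{3n\delta}$. The same argument with the roles exchanged gives
$$\mathbb E[-T_k]_+\ge e^{-\varepsilon}\,\mathbb E[-T_k']_+-b\sqrt{3n\delta}.$$
Subtracting, and using $\sinh\varepsilon\le2\varepsilon$,
$$\mathbb E\,T_k\le2\varepsilon\,\mathbb E\|G(I_k)\|+4b\sqrt{n\delta}.$$

Now sum over $k$. Since $\mathbb E\sum_im_i^2\le n+n^2/K$ and $\delta\le n^{-3}$,
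$$\mathbb E\|G\|^2\le2\varepsilon\sqrt{(n+n^2/K)\,\mathbb E\|G\|^2}+4b .$$
Therefore $\mathbb E\|G\|^2\le4\varepsilon^2(n+n^2/K)+8b$. As $\varepsilon n\le N\sqrt d$, $\varepsilon\le1$ and $K\ge N$, this is at most $CNd$, which proves (10). ∎

## Appendix D. Verification of Remark 2

Consider a hinge-loss instance from Appendix A, and note that $p+\Delta\le1/2$. We first show that some target optimum also satisfies the source constraint.

Let $\theta$ be a target optimum. If $\theta_1>-1$, move it toward $\theta^+=-3e_1+e_2$, which lies in $\mathcal H$, until the first coordinate equals $-1$. Suppose this takes a fraction $s$ of the segment. The loss at $x^-$ falls by at least $2s$. By convexity, the loss at every other null point rises by at most $2s$. Since $x^-$ has mass at least $1/2$, the Type-I error does not increase. The Type-II error does not increase either, because $R_{1,T}(\theta^+)=0$.

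So some target optimum has zero loss at $x^-$, and it satisfies $R_{0,S}\le R_{0,T}\le\alpha$.

We have $\mu_{1,S}=\mu_{1,T}$. In the notation of Kalan et al. (2025), it follows that $\alpha_S\le\alpha$, that the pivot $h^*_{S,T,\alpha}$ is a target optimum, and that $\phi_1^{S\to T}(\epsilon)\le\epsilon$. The set $\mathcal H_T(\alpha/8)$ contains $-x_1-x_2$. Their Rademacher constant and loss bound are both $O(\sqrt d)$.

Their Theorem 1 therefore bounds the Type-I excess by $O(\sqrt{d/n_{0,T}})$ and the Type-II excess by $O(\sqrt{d/n_{1,S}})$. These are the instances on which the hinge-loss lower bounds of Theorem 1 and Corollary 1 were proved. ∎
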